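\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathsf{R}}

\title{Exceptional Primes for the Smith Form of the Symplectic Quadrangle and for the Rank of $p$-adic Carries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how two families of matrices, both from the work of Elsheikh, Giesbrecht, Novocin and Saunders on local Smith forms, depend on an odd prime $p$.

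The first family consists of the point--line incidence matrices of the symplectic quadrangles over $\F_{p^t}$. For fixed $t$, the multiplicities in the Smith form at $p$ are polynomials in $p$ once $p$ is large enough. We prove that these polynomials give the wrong Smith form over $\ZZ/p^{11}\ZZ$ for \emph{every} odd prime $p$ with $72\log_2p+120\le t$. Thus the number of exceptional primes is at least exponential in $t$. It follows that no transfer matrix of bounded size describes this Smith form, although such matrices describe its $p$-rank and the corresponding Smith forms for projective spaces.

The second family consists of the carries in a product of matrices with one-digit entries in base $p$. We find the generic rank of the first carry, and the leading terms for all later carries. The conjectured upper bound for the first carry holds for every odd prime. The conjectured generic equality holds if and only if $p$ is regular, so it first fails at $p=37$.
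\end{abstract}

\section{Introduction}

We consider the problem of describing the local Smith forms of a family of sparse matrices by a formula. An integer matrix $A$ is equivalent over the $p$-adic integers to a unique matrix
\[
\diag(\underbrace{1,\ldots,1}_{r_0},\underbrace{p,\ldots,p}_{r_1},\underbrace{p^2,\ldots,p^2}_{r_2},\ldots,0,\ldots,0).
\]
Here $r_0$ is the $p$-rank, and $r_0,\ldots,r_{e-1}$ determine the Smith form over $\ZZ/p^e\ZZ$. For incidence matrices of finite geometries one wants the $r_i$ as uniform functions of the parameters; see the survey of \citet{Sin13}. Large computations are often made in order to discover or test such formulas.

One of the two algorithms of \citet{EGNS12} was built for a computation of this kind, on the following matrices.

\begin{definition}
Let $q=p^t$, and give $V=\F_q^2\times\F_q^2$ the alternating form $\langle(x,y),(x',y')\rangle=x\cdot y'-y\cdot x'$. A \emph{point} is a subspace of dimension $1$, and a \emph{line} is a totally isotropic subspace of dimension $2$. We write $A_q$ for the $\{0,1\}$ incidence matrix, with rows indexed by points, and $r_i(q)$ for its multiplicities at $p$.
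\end{definition}

The matrix $A_q$, called W3-$q$ in that paper, has order $q^3+q^2+q+1$. Earlier results suggest what a formula for it should look like. For points against all subspaces of a given dimension in a projective space, \citet{Ham68} found the $p$-rank and \citet{CSX06} the whole Smith form. Their answer can be written
\begin{equation}\label{eq:trace}
\sum_i r_iz^i=\tr T_p(z)^t,
\end{equation}
where the transfer matrix $T_p(z)$ is independent of $t$ and its size is independent of $p$. \citet{BDS12} obtained a similar description for skew lines. For $A_q$ itself the $p$-rank is such a trace, by \citet{SS98} for $p=2$ and \citet{CSX07} for odd $p$. The elementary divisors over prime fields were found by \citet{Lat03}.

A second formula in \citet{EGNS12} concerns carries. In trying to read a Smith form from the ranks of the base-$p$ digits of a matrix, those authors met the product $M=USW$ over $\ZZ$. Here $U,W$ are $n\times n$, have entries in $\{0,\ldots,p-1\}$ and are invertible modulo $p$, and $S=\diag(1,\ldots,1,0,\ldots,0)$ has rank $r$. Write $M=M_0+pM_1+\cdots$ in base $p$. For $p=2k+1$ they conjectured, from experiments, that over $\F_p$
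\begin{equation}\label{eq:conj}
\rank M_1\le\sum_{i=0}^k\binom{r+2i}{2i+1}+\binom{r+2k-1}{2k}-2r,
\end{equation}
with equality for random $U,W$ and large $n$. Their companion conjecture for $p=2$ was treated by \citet{ENG14}, who left the odd case open.

\textbf{Our Contribution.}
Our main result is that the Smith form of $A_q$ does not behave like its predecessors. For each $t$ there is a polynomial formula valid at large primes, but every odd prime violates it as soon as $t$ exceeds a constant multiple of $\log p$.

\begin{theorem}\label{thm:main}
For all $t\ge1$ and $i\ge0$ there is a polynomial $P_{t,i}\in\QQ[X]$ such that $r_i(p^t)=P_{t,i}(p)$ for all primes $p$ larger than a bound depending on $t$. For every odd prime $p$,
\begin{equation}\label{eq:main}
\sum_{i=0}^{10}(11-i)\,r_i(p^t)\le\sum_{i=0}^{10}(11-i)\,P_{t,i}(p),
\end{equation}
and the inequality is strict whenever $t\ge72\log_2p+120$.
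\end{theorem}

\begin{corollary}\label{cor:trace}
Fix $K$. There are only finitely many primes $p$ for which some $K\times K$ matrix $T_p(z)$ over $\CC[z]$ satisfies
\[
\sum_i r_i(p^t)z^i\equiv\tr T_p(z)^t\pmod{z^{11}}\qquad\text{for all }t\ge1.
\]
\end{corollary}

So there is no formula \eqref{eq:trace} for $A_q$, even if the entries of $T_p$ may depend on $p$ arbitrarily and small primes are excluded. We have not optimized the constants.

For the proof we first split $A_q$ into character tables whose rows and columns are scaled by powers of $p$. We then find minors of these tables which control the Smith form, and whose vanishing is decided by products of two noncommuting $2\times2$ integer matrices. These products take exponentially many values, which forces coincidences modulo every small prime. The closest phenomenon known to us is the torsion explosion of \citet{Wil17}, where products of $2\times2$ matrices produce exponentially large exceptional primes for Lusztig's character formula. There the dimension grows. Here it stays equal to $4$, and only the field grows.

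We also settle the conjecture on carries. Let $B_j$ be the Bernoulli numbers, which are $p$-integral for $j\le p-2$, and put
\[
J=\{\,j:0\le j\le p-2,\ B_j\not\equiv0\bmod p\,\}.
\]

\begin{theorem}\label{thm:carry}
Let $p$ be an odd prime and $i\ge1$. There is a polynomial $\Phi_i$ of degree $p^i$ such that always $\rank M_i\le\Phi_i(r)$. For fixed $r$ and independent uniformly random $U,W$, equality holds with probability tending to $1$ as $n\to\infty$. Moreover,
\begin{align*}
\Phi_1(r)&=\sum_{j\in J}\binom{r+p-j-1}{p-j}-r,\\
\Phi_i(r)&=\sum_{j\in J}\binom{r+p^i-j-1}{p^i-j}+O\bigl(r^{\,p^i-p+1}\bigr)\qquad(r\to\infty).
\end{align*}
In particular \eqref{eq:conj} is true. For $r\ge1$ its right side is the generic rank if and only if $p$ is a regular prime.
\end{theorem}

We do not treat $p=2$, and we do not address the running time of general black-box algorithms, for which see \citet{Gie26}.

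\textbf{Notation.}
Throughout, $p$ is an odd prime, $q=p^t$, and $\ZZ_p$ is the ring of $p$-adic integers. The indicator function of a set $U$ is $1_U$, and a bar denotes the complement of a set. The \emph{length} of a matrix $A$ is
\[
\len A=\sum_{i=0}^{10}(11-i)\,r_i .
\]
The columns of $A$ span a module with $p^{\len A}$ elements over $\ZZ/p^{11}\ZZ$.

\textbf{Roadmap.}
Section~\ref{sec:split} splits $A_q$ into scaled character tables. Section~\ref{sec:primes} constructs the minors and proves Theorem~\ref{thm:main} and its corollary. Section~\ref{sec:carry}, which is independent of these two, proves Theorem~\ref{thm:carry}. Section~\ref{sec:end} concludes.

\section{Splitting $A_q$ over $\ZZ_p$}\label{sec:split}

\subsection{Monomials, blocks and gaps}

Take variables $x_{a,j},\xi_{a,j}$ for $a\in\{1,2\}$ and $j\in\ZZ/t\ZZ$. The part of a monomial $\mu$ with second index $j$ is its \emph{digit} $j$. The \emph{charge} $\delta_j$ of this digit is its degree in $x$ minus its degree in $\xi$. Call $\mu$ \emph{reduced} if all its exponents are less than $p$. Call it \emph{admissible} if there are integers $h_j$, its \emph{carries}, with
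\[
\delta_j=ph_{j+1}-h_j\quad\text{for all }j,\qquad\text{equivalently}\qquad
(q-1)h_j=\sum_{i=0}^{t-1}p^i\delta_{j+i}\quad\text{for all }j.
\]
This happens exactly when $q-1$ divides $\sum_{i=0}^{t-1}p^i\delta_i$. Carry sequences are a shifted form of the types used by \citet{Ham68} and \citet{BS00}. We picture the digits on a cycle, with $h_j$ at \emph{position} $j$, between digits $j-1$ and $j$. Let $Z(\mu)$ be the set of positions with $h_j=0$, and let $h^+(\mu)$ be the sum of the positive carries.

Let $\sigma$ exchange each $x_{a,j}$ with $\xi_{a,j}$. A set $C$ of positions cuts the cycle of digits into \emph{arcs}; if $|C|\le1$ there is one arc. Let $G_C$ be the group generated by the operations ``apply $\sigma$ on one arc''. If $C\subseteq Z(\mu)$, such an operation negates the carries inside the arc and keeps the others.

Now let $\mu$ be reduced and admissible, and cut at $Z(\mu)$. An arc on which $\sigma$ changes $\mu$ is a \emph{block}. On any other arc all charges vanish, so it consists of a single digit, which we call \emph{fixed}. Number the blocks $1,\ldots,k$ cyclically. The zeros between blocks $i-1$ and $i$ form \emph{gap} $i$. Gaps are nonempty, unless $Z(\mu)=\emptyset$, when $k=1$. For a set $T$ of gaps, let $g(T)$ be the total number of zeros in them.

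For a set $u$ of blocks, let $\mu^u$ be obtained by applying $\sigma$ on the blocks in $u$. The $2^k$ monomials $\mu^u$ form the \emph{class} of $\mu$. Let $\partial u$ be the set of gaps that separate a block in $u$ from a block outside $u$. It has even size.

\begin{definition}
If $k=0$, put $H_\mu=(1)$. Otherwise $H_\mu$ has rows indexed by sets $u$ of blocks and columns indexed by sets $T$ of gaps, both up to complement. Its entries are $(-1)^{|T\cap\partial u|}p^{\rho(u)+c(T)}$, where
\[
\rho(u)=\min\{h^+(\mu^u),h^+(\mu^{\bar u})\},\qquad c(T)=\min\{g(T),g(\bar T)\}.
\]
The matrix of the signs $(-1)^{|T\cap\partial u|}$ is the \emph{sign matrix}.
\end{definition}

\begin{proposition}\label{prop:split}
Over $\ZZ_p$, the nonzero invariant factors of $A_q$ are those of $\bigoplus H_\mu$, where $\mu$ runs over representatives of the classes of reduced admissible monomials.
\end{proposition}

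The rest of this section proves the proposition.

\subsection{Embedding of the column lattice in a ring}

Let $\zeta$ be a primitive $p$th root of unity. Let $\R$ be obtained from $\ZZ_p$ by adjoining $\zeta$ and the $(q-1)$th roots of unity. This is a complete discrete valuation ring with residue field $\F_q$, and we may compute invariant factors over it. Let $\tau:\F_q\to\R$ be the Teichm\"uller lift.

We use the splitting function of \citet{Dwo62}. The Artin--Hasse series $E(X)=\exp\sum_{i\ge0}X^{p^i}/p^i$ lies in $1+X+X^2\ZZ_p[[X]]$. Hence $E(\pi)=\zeta$ for some uniformizer $\pi$ of $\R$, and $\pi^{p-1}$ is a unit times $p$. For $c\in\F_q$, the number $s=\sum_j\tau(c)^{p^j}$ lies in $\ZZ_p$ and reduces to the trace of $c$. Taking logarithms shows that $\prod_jE(\tau(c)^{p^j}X)=E(X)^s$. Therefore
\begin{equation}\label{eq:dwork}
\psi(c)=\prod_jE\bigl(\pi\tau(c)^{p^j}\bigr)
\end{equation}
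is a nontrivial additive character of $\F_q$.

A polynomial over $\R$ defines a function of $(x,\xi)\in\F_q^2\times\F_q^2$ through $x_{a,j}=\tau(x_a)^{p^j}$ and $\xi_{a,j}=\tau(\xi_a)^{p^j}$. As functions, $x_{a,j}^p=x_{a,j+1}$ and $\xi_{a,j}^p=\xi_{a,j+1}$. The reduced monomials form a basis of the $\R$-valued functions, because they do so modulo $\pi$. Put
\[
Q_{aa,j}=\pi x_{a,j}\xi_{a,j},\qquad Q_{12,j}=\pi(x_{1,j}\xi_{2,j}+x_{2,j}\xi_{1,j}).
\]

\begin{lemma}\label{lem:dwork}
(i) The $\R$-span of the functions $\psi(y\cdot\xi)$, $y\in\F_q^2$, is the $\R$-algebra generated by the $\pi\xi_{a,j}$. It has the basis $\pi^{\deg\nu}\nu$, where $\nu$ runs over the reduced monomials in $\xi$. The same holds with $x$ in place of $\xi$.

(ii) The $\R$-span of the functions $\psi(\xi\cdot Sx)$, with $S$ a symmetric $2\times2$ matrix over $\F_q$, is the $\R$-algebra generated by the $Q_{ab,j}$.
\end{lemma}

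\begin{proof}
In (i) let the $f_i$ be $\xi_1,\xi_2$. In (ii) let them be $x_1\xi_1$, $x_2\xi_2$ and $x_1\xi_2+x_2\xi_1$. The span in question is the algebra $\mathcal B$ generated by the $\psi(cf_i)$. Let $z_{i,j}$ be the corresponding proposed generators, $\mathcal A$ the algebra they generate, and $I$ the ideal they generate in $\mathcal A$. Submodules of a finitely generated $\R$-module are closed, so we may evaluate power series in the $z_{i,j}$. We claim that $\psi(cf_i)\in\mathcal A$ and
\[
\psi(cf_i)\equiv1+\sum_j\tau(c)^{p^j}z_{i,j}\pmod{I^2}.
\]
If $f_i$ is a monomial, this follows at once from \eqref{eq:dwork}. In the remaining case, apply \eqref{eq:dwork} to both terms. The two factors with index $j$ form a symmetric power series in $\pi x_{1,j}\xi_{2,j}$ and $\pi x_{2,j}\xi_{1,j}$. This is a series in their sum $Q_{12,j}$ and their product $Q_{11,j}Q_{22,j}$, and the claim follows.

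Thus $\mathcal B\subseteq\mathcal A$. The functions $1,c,c^p,\ldots,c^{p^{t-1}}$ on $\F_q$ are linearly independent, so $\mathcal B$ contains each $z_{i,j}$ modulo $I^2$. By induction $\mathcal A=\mathcal B+I^n$ for all $n$. Elements of $I^n$ have values divisible by $\pi^n$, and $\mathcal B$ is closed, so $\mathcal A=\mathcal B$. The basis in (i) results because reducing a monomial lowers its degree.
\end{proof}

Let $\Lambda\subseteq\R^V$ be spanned by the indicators $1_L$ of the lines. Indexing rows by vectors instead of points repeats rows of $A_q$ and adds an all-ones row. That row is the sum of the rows of $A_q$ divided by the unit $q+1$. So it suffices to find the invariant factors of $\Lambda$ in $\R^V$. We apply the injective linear map
\[
\widehat f(x,\xi)=\sum_{y\in\F_q^2}f(x,y)\psi(y\cdot\xi).
\]

\begin{lemma}\label{lem:ring}
The image of $\R^V$ has the basis $e_\mu=\pi^{\deg_\xi\mu}\mu$, with $\mu$ reduced. The image $\widehat\Lambda$ of $\Lambda$ is the $\R$-algebra generated by the $Q_{ab,j}$ and the functions $\pi^{\deg\nu}(\nu+\sigma\nu)$, where $\nu$ is an admissible monomial in $x$ alone.
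\end{lemma}

\begin{proof}
The first statement follows from Lemma~\ref{lem:dwork}(i).

If a line $L$ projects onto $U\subseteq\F_q^2$ in the first coordinate, then it meets $0\times\F_q^2$ in $0\times U^\perp$ and induces a symmetric bilinear form on $U$. So the lines are the sets $\{(x,Sx+y):x\in U,\ y\in U^\perp\}$, with $U$ any subspace and $S$ symmetric. For such a line,
\[
\widehat{1_L}=q^{2-\dim U}\,1_U(x)\,1_U(\xi)\,\psi(\xi\cdot Sx).
\]
A product of two of these functions is a multiple of a third. Hence $\widehat\Lambda$ is an algebra. It is generated by the $\psi(\xi\cdot Sx)$ together with, for each nonzero linear form $\ell$, the function
\[
q\,1_{\ker\ell}(x)\,1_{\ker\ell}(\xi)=\sum_{c\in\F_q}\Bigl(\psi(c\ell(x))+\psi(c\ell(\xi))-\psi(c\ell(x)\ell(\xi))\Bigr).
\]
The last term is of the form $\psi(\xi\cdot Sx)$ and may be dropped. The functions $1$ and $\sum_c\psi(c\ell(x))$ span the part of the algebra in Lemma~\ref{lem:dwork}(i) that is invariant under scaling $x$ by $\F_q^*$. This part is also spanned by the $\pi^{\deg\nu}\nu$ with $\nu$ admissible. Now apply Lemma~\ref{lem:dwork}(ii).
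\end{proof}

\subsection{A spanning set}

We need one fact about a single digit, whose index we omit. Let $\mathcal Q$ be the $\R$-algebra of polynomials generated by $x_1\xi_1$, $x_2\xi_2$ and $x_1\xi_2+x_2\xi_1$.

\begin{lemma}\label{lem:digit}
A monomial of charge $-h\le0$ is a sum of terms $\lambda P$ of the same degree, where $P\in\mathcal Q$ is homogeneous and $\lambda$ is a monomial of charge $-h$. Here $\deg\lambda=h$ if $h>0$, and $\deg\lambda\le2$ if $h=0$. Every $\sigma$-invariant polynomial of charge $0$ lies in $\mathcal Q$.
\end{lemma}

\begin{proof}
Each $x_a\xi_b\xi_c$ lies in $\mathcal Q\xi_1+\mathcal Q\xi_2$. This is clear if $a\in\{b,c\}$. Otherwise use
\[
x_1\xi_2^2=(x_1\xi_2+x_2\xi_1)\xi_2-(x_2\xi_2)\xi_1
\]
or the same identity with $1$ and $2$ exchanged. Applying this as long as possible proves the first statement. For the second, average over $\sigma$ and note that $\lambda+\sigma\lambda\in\mathcal Q$ when $h=0$.
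\end{proof}

Let $\mu$ be admissible, not necessarily reduced, and let $C\subseteq Z(\mu)$. Give position $j$ the \emph{cost} $\kappa_j=0$ if $j\in C$, $\kappa_j=2$ if $j\in Z(\mu)\setminus C$, and $\kappa_j=|h_j|$ otherwise. Since $\sum\delta_j=(p-1)\sum h_j$, we may define
\begin{equation}\label{eq:v}
\begin{split}
v(\mu,C)&=\tfrac12\Bigl(\deg\mu+(p-1)\sum_j\kappa_j\Bigr)\\
&=\deg_\xi\mu+(p-1)\bigl(h^+(\mu)+|Z(\mu)\setminus C|\bigr).
\end{split}
\end{equation}
The first expression is constant on $G_C$-orbits. Put
\[
[\mu,C]=\pi^{v(\mu,C)}\sum_{\theta\in G_C}\theta\mu .
\]
Let $\mathcal M_C$ be the span of these polynomials for a given $C$. Since $2$ is a unit, $\mathcal M_C$ consists of the $G_C$-invariant polynomials in which every monomial $\mu$ is admissible, has $C\subseteq Z(\mu)$, and has coefficient divisible by $\pi^{v(\mu,C)}$.

\begin{lemma}\label{lem:span}
$\widehat\Lambda$ is spanned by the functions $[\mu,C]$ with $\mu$ reduced and admissible and $C\subseteq Z(\mu)$.
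\end{lemma}

\begin{proof}
\emph{Step 1: the functions in $\sum_C\mathcal M_C$ include $\widehat\Lambda$.}
We show that $\mathcal M_C\mathcal M_{C'}\subseteq\mathcal M_{C\cap C'}$. Invariance is clear. Degrees and carries add under multiplication, so it remains to see that costs are subadditive. At a position in $C$ or $C'$, one factor has carry and cost $0$, and the product has the cost of the other factor. At any other position both costs are positive, so their sum is at least $\max\{2,|h_j+h_j'|\}$.

Now $1$ and the $Q_{ab,j}$ lie in $\mathcal M_{\ZZ/t\ZZ}$. If $\nu\ne1$ is admissible and involves only $x$, all its carries are positive, and $\pi^{\deg\nu}(\nu+\sigma\nu)=[\nu,\emptyset]$. Lemma~\ref{lem:ring} completes this step.

\emph{Step 2: reduced monomials suffice.}
Suppose digit $j$ of $\mu$ has an exponent at least $p$. In each monomial of $[\mu,C]$, replace $x_{a,j}^d$ by $x_{a,j}^{d\bmod p}x_{a,j+1}^{\lfloor d/p\rfloor}$, and do the same for $\xi$. This keeps the function and commutes with $G_{C\setminus\{j+1\}}$.

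If $n_1$ variables $x$ and $n_2$ variables $\xi$ are created, with $n=n_1+n_2\ge1$, the degree falls by $n(p-1)$. The carry $h_{j+1}$ changes by $n_2-n_1$, and no other carry changes. The cost at $j+1$, now taken with respect to $C\setminus\{j+1\}$, rises by at most $n$. This is clear if the new carry is nonzero. If it is zero, then either the old cost was at least $1$, or the old carry was zero and $n\ge2$. So the new polynomial lies in $\mathcal M_{C\setminus\{j+1\}}$, and we conclude by induction on the degree.

\emph{Step 3: $[\mu,C]\in\widehat\Lambda$ when $C\ne\emptyset$.}
We use downward induction on $|C|$, for all admissible $\mu$. If $C=\ZZ/t\ZZ$, then $[\mu,C]$ is a polynomial in the $Q_{ab,j}$, by the last statement of Lemma~\ref{lem:digit}.

Otherwise choose $j\notin C$ with $j+1\in C$. Digit $j$ is the last digit of its arc, and has charge $-h_j$. Replacing $\mu$ by $\sigma\mu$ if necessary, assume $h_j\ge0$. Write
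\[
[\mu,C]=\pi^{v(\mu,C)}\bigl(\nu\mu_j+\sigma(\nu\mu_j)\bigr)F,
\]
where $\mu_j$ is digit $j$, $\nu$ is the rest of that arc, and $F$ comes from the other arcs. Lemma~\ref{lem:digit} gives $\mu_j=\sum\lambda P$ with $\deg\lambda\le\kappa_j$. Form $\lambda'$ from $\lambda$ by replacing each variable with the $p$th power of the corresponding variable in digit $j-1$. As a function,
\[
[\mu,C]=\sum\pi^{v(\mu,C)}\bigl(\nu\lambda'+\sigma(\nu\lambda')\bigr)PF .
\]
Each term is invariant under $G_{C\cup\{j\}}$. Its monomials have carry $0$ at $j$, and their other carries agree with those of $\mu$ up to sign. The degree has risen by at most $(p-1)\kappa_j$, while adding $j$ to $C$ saves the cost $\kappa_j$. So each term lies in $\mathcal M_{C\cup\{j\}}$, and the induction hypothesis applies.

\emph{Step 4: $[\mu,\emptyset]\in\widehat\Lambda$.}
Note that $G_\emptyset=G_{\{j\}}$. So if some $h_j=0$, then $[\mu,\emptyset]$ is a multiple of $[\mu,\{j\}]$, and Step 3 applies.

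Otherwise we may assume that some carry is positive. If $h_j>0$ and $\xi_{a,j}$ divides $\mu$, replace one factor $\xi_{a,j}$ by $\xi_{a,j-1}^p$. This lowers $h_j$ by $1$. It keeps both the function $\mu+\sigma\mu$ and the number $\deg_\xi\mu+(p-1)h^+(\mu)$. If $h_j$ becomes $0$, our function has the form $[\mu',\{j\}]$ and we are done. If not, repeat.

Should the process stop with no zero carry, then each digit $j$ with $h_j>0$ is free of $\xi$, whence $ph_{j+1}\ge h_j>0$. So all carries are positive and the monomial involves only $x$. Our function is then one of the generators in Lemma~\ref{lem:ring}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
By \eqref{eq:v}, for reduced $\mu$,
\[
[\mu,C]=\pi^{(p-1)|Z(\mu)\setminus C|}\sum_{\theta\in G_C}\pi^{(p-1)h^+(\theta\mu)}e_{\theta\mu}.
\]
After scaling basis vectors and generators by units, we may replace $\pi^{p-1}$ by $p$. Each generator involves only one class, so the problem splits over the classes. A class with $k=0$ gives the invariant factor $1$.

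For $k\ge1$, regard a vector supported on the class of $\mu$ as a function of $u$. Let $T$ be the set of gaps disjoint from $C$. The $G_C$-orbits are the fibres of $u\mapsto T\cap\partial u$, and for a given $T$ the least value of $|Z(\mu)\setminus C|$ is $g(T)$. So our lattice is spanned by the functions
\[
u\mapsto p^{h^+(\mu^u)+g(T)}\varphi(T\cap\partial u),
\]
with $T$ arbitrary and $\varphi$ any $\R$-valued function. As $2$ is a unit, $\varphi(T\cap\partial u)$ is a combination of the characters $(-1)^{|T'\cap\partial u|}$ with $T'\subseteq T$, and $g(T')\le g(T)$. Hence the lattice is the column span of the matrix with entries $(-1)^{|T\cap\partial u|}p^{h^+(\mu^u)+g(T)}$.

In this matrix, complementary rows are proportional, and so are complementary columns. Keeping the member of each pair with the smaller exponent gives $H_\mu$.
\end{proof}

\section{Exceptional primes}\label{sec:primes}

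\subsection{The formula for large primes}

The \emph{pattern} of a reduced admissible monomial is its carry sequence together with its set of fixed digits. The pattern determines $k$, the sign matrix, and the exponents $\rho$ and $c$, without reference to $p$.

Since $|\delta_j|\le2(p-1)$, all carries lie in $\{-1,0,1\}$, with two exceptions: the constant sequences $2$ and $-2$, each belonging to one monomial. For $|\delta|\le p+1$, the number of reduced digits of charge $\delta$ is the coefficient of $X^{2p-2-|\delta|}$ in $(1+X+\cdots+X^{p-1})^4$, namely
\[
D(\delta)=\binom{2p+1-|\delta|}{3}-4\binom{p+1-|\delta|}{3}>0 .
\]
For every other pattern $\omega$, the number $N_\omega(p)$ of monomials is a product over the digits. A fixed digit contributes $p^2$. Any other digit between two zeros contributes $D(0)-p^2$. Each remaining digit contributes $D(ph_{j+1}-h_j)$. Thus the set of patterns does not depend on $p$, and each $N_\omega(p)$ is positive and is given by one polynomial for all odd $p$.

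The matrices attached to monomials of one class differ only by a permutation of rows and signs of columns. So Proposition~\ref{prop:split} gives
\begin{equation}\label{eq:sum}
r_i(p^t)=\sum_\omega2^{-k(\omega)}N_\omega(p)\,r_i(H_\omega).
\end{equation}

As a check, only one column of $H_\omega$ has $c(T)=0$. So a class contributes $1$ to the $p$-rank if it contains a monomial with no negative carry, and $0$ otherwise. This gives
\[
r_0(p^t)=1+\tr\begin{pmatrix}(D(0)+p^2)/2&D(p)\\ D(1)&D(p-1)\end{pmatrix}^{\!t},
\]
in agreement with \citet{CSX07}. For example, $r_0(9)=425$.

Consider an $n\times n$ minor $\Delta$ of the sign matrix. Its \emph{weight} is the sum of $\rho(u)$ over its rows and of $c(T)$ over its columns. The corresponding minor of $H_\omega$ is $p^{\mathrm{weight}}\Delta$. For fixed $t$ there are finitely many sign matrices. If $p$ divides none of their nonzero minors, then the valuations of the determinantal divisors of each $H_\omega$, and hence the numbers $r_i(H_\omega)$, take values independent of $p$. Inserting these values in \eqref{eq:sum} defines $P_{t,i}$ and proves the first assertion of Theorem~\ref{thm:main}.

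The product of the first $n$ invariant factors is the $n$th determinantal divisor. Therefore
\begin{equation}\label{eq:len}
\len H_\omega=\max_{\Delta\ne0}\bigl(11n-\mathrm{weight}-\operatorname{ord}_p\Delta\bigr),
\end{equation}
where minors of all sizes $n$ are allowed, including the empty minor. The value for large $p$ is obtained by omitting $\operatorname{ord}_p\Delta$, and so is an upper bound for every $p$. With \eqref{eq:sum} this proves \eqref{eq:main}.

Call a row \emph{light} if $\rho(u)\le5$, and a column \emph{light} if $c(T)\le5$.

\begin{lemma}\label{lem:light}
Suppose that for some pattern with $t$ digits, the light rows and columns form a square submatrix of the sign matrix whose determinant is nonzero and divisible by $p$. Then \eqref{eq:main} is strict.
\end{lemma}

\begin{proof}
We have
\[
11n-\mathrm{weight}=\sum_{\text{rows}}\bigl(\tfrac{11}2-\rho(u)\bigr)+\sum_{\text{columns}}\bigl(\tfrac{11}2-c(T)\bigr).
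\]
This has a unique maximum, attained at the light minor. By \eqref{eq:len}, $\len H_\omega$ is therefore smaller at $p$ than at large primes. No other pattern has a length above its value at large primes, and all coefficients in \eqref{eq:sum} are positive.
\end{proof}

\subsection{A family of linear systems}

A \emph{string} is a nonempty sequence $w=w_1\cdots w_s$ of $2$'s and $3$'s with no two consecutive $3$'s. Write $|w|=\sum w_i$. Call a pair $1\le i<j\le s$ light if $w_i+w_j\le5$. Take unknowns $\alpha_1,\ldots,\alpha_{s+1}$, and $\beta_{i,j}$ for each light pair. Set all other $\beta_{i,j}$ equal to $0$. The system of $w$ is
\begin{align}
\alpha_i+\alpha_{i+1}+\beta_{i,i+1}&=0&&(1\le i\le s),\label{eq:a}\\
\alpha_i+\alpha_{i+2}+\beta_{i,i+2}&=0&&(1\le i<s),\label{eq:b}\\
\beta_{i,j}+\beta_{i+1,j}+\beta_{i,j+1}+\beta_{i+1,j+1}&=0&&((i,j)\text{ light},\ j\ge i+2).\label{eq:c}
\end{align}

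\begin{lemma}\label{lem:rec}
Over any field, the system has exactly one solution for each value of $\alpha_{s+1}$. It satisfies $\alpha_s=-\alpha_{s+1}$ and
\begin{equation}\label{eq:rec}
\alpha_i=-\alpha_{i+1}-2\alpha_{i+2}+\varepsilon_i\qquad(1\le i<s).
\end{equation}
Here $\varepsilon_i=\alpha_{l-1}+\alpha_l$ if $w_i=3$ and the next $3$ has index $l$. If $w_i=2$, or if there is no later $3$, then $\varepsilon_i=0$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:a} for $i=s$ gives $\alpha_s$. Then take $i=s-1,\ldots,1$ in turn. Equations \eqref{eq:c} give the $\beta_{i,j}$ with $j\ge i+2$, in decreasing order of $j$. Next \eqref{eq:b} gives $\alpha_i$, and \eqref{eq:a} gives $\beta_{i,i+1}$. Each equation is used once, which proves existence and uniqueness.

Put $\gamma_{i,j}=\beta_{i,j}+\beta_{i+1,j}$ for $i+2\le j\le s+1$. Subtracting \eqref{eq:b} at $i$ and \eqref{eq:a} at $i+1$ from this definition shows that \eqref{eq:rec} holds with $\varepsilon_i=-\gamma_{i,i+2}$. Now $\gamma_{i,s+1}=0$, and \eqref{eq:c} says that $\gamma_{i,j}=-\gamma_{i,j+1}$ for light pairs. So if $w_i=2$ or there is no later $3$, all $\gamma_{i,j}$ vanish.

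In the remaining case $\beta_{i,l}=0$, and all letters strictly between $i$ and $l$ are $2$. Using \eqref{eq:c} first, and then the case just treated, we get
\[
\gamma_{i,i+2}=(-1)^{l-i}\gamma_{i,l}=(-1)^{l-i}\beta_{i+1,l}=\beta_{l-1,l}=-(\alpha_{l-1}+\alpha_l).\qedhere
\]
\end{proof}

Thus $\alpha_1=m(w)\,\alpha_{s+1}$ for an integer $m(w)$ independent of the field. For example, the strings $2,22,222,\ldots$ have
\[
m(w)=-1,\ -1,\ 3,\ -1,\ -5,\ 7,\ 3,\ -17,\ \ldots.
\]
The next subsection shows that an odd prime dividing a nonzero difference $m(w)-m(w')$ is exceptional. Here $7-(-5)$ gives the prime $3$, and $3-(-17)$ gives $5$. Using both letters, we reach every prime quickly.

\begin{lemma}\label{lem:many}
For $n\ge0$, the integers $m(w)$ with $|w|\le9n+5$ take at least $2^{n/2}$ distinct values.
\end{lemma}

\begin{proof}
Set $\alpha_{s+1}=1$. To a string beginning with $23$ attach the pair $(a,b)=(\alpha_1,\alpha_2)$. The string $23$ has the pair $(-1,-1)$. By \eqref{eq:rec}, adding the prefix $23$ or $2322$ changes the pair to
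\[
(-2a+b,\ -b)\qquad\text{or}\qquad(-2a-7b,\ 4a+3b),
\]
respectively. Both maps are injective. Both preserve the conditions that $b$ is odd and $a\equiv b\bmod16$. Under these conditions the new difference of the coordinates is
\[
-2(a-b)\equiv0\qquad\text{or}\qquad-6(a-b)-16b\equiv16\pmod{32},
\]
respectively. So the new pair determines which prefix was added, and then the old pair.

Hence the $2^n$ ways of adding $n$ prefixes to $23$ give distinct pairs, and all these strings have $|w|\le9n+5$. Finally $a=m(w)$, while $b$ is the value of $m$ on $w$ with its first letter removed. So the number of values, squared, is at least $2^n$.
\end{proof}

\subsection{Realizing the systems as minors}

\begin{lemma}\label{lem:minor}
Let $w,w'$ be strings and let $t\ge2|w|+2|w'|+64$. There is a pattern with $t$ digits whose light rows and columns form a square submatrix of the sign matrix. Over a field of characteristic other than $2$, this submatrix is singular if and only if $m(w)=m(w')$ in that field.
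\end{lemma}

\begin{proof}
We build a cycle of alternating blocks and gaps, each with a positive \emph{size}. For $w=w_1\cdots w_s$, take a path with gaps $1,\ldots,s+1$ and blocks $1,\ldots,s$, where block $i$ lies between gaps $i$ and $i+1$. For $i\le s$, give both gap $i$ and block $i$ the size $w_i$. Make a second path in the same way from $w'$.

Join the first gaps of the two paths by one new block. Join their last gaps by a chain of $2d+1$ new blocks and $2d$ new gaps. The two paths now run in opposite directions around the cycle. There remain $2d+2$ blocks and $2d+2$ gaps without a size, and we give each the size $4$ or $5$. Their total can be any integer in $[16d+16,\,20d+20]$. For $d\ge3$ these intervals cover all integers from $64$ on. So we can make the total of all sizes equal to $t$.

To obtain a carry sequence, go around the cycle and write $b$ ones for a block of size $b$, and $b$ zeros for a gap of size $b$. Declare each digit between two zeros to be fixed. In this pattern $\rho(u)$ is the smaller of the total sizes of $u$ and $\bar u$, and likewise for $c(T)$.

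Both the blocks and the gaps have total size greater than $10$. So the light rows correspond one-to-one with the sets of blocks of total size at most $5$. These are the empty set, all singletons, and the pairs of sizes $\{2,2\}$ or $\{2,3\}$. The same description holds for columns, so the light submatrix is square.

Let $d_g(u)$ be $1$ if the gap $g$ lies in $\partial u$, and $0$ otherwise. The column $T$ of the sign matrix is $\prod_{g\in T}(1-2d_g)$. Light sets are closed under taking subsets, so a triangular change of columns replaces these products by $\prod_{g\in T}d_g$. The submatrix is therefore singular exactly when some
\[
f=\alpha_\emptyset+\sum_g\alpha_gd_g+\sum_{\{g,g'\}\text{ light}}\beta_{g,g'}d_gd_{g'},
\]
with coefficients not all zero, vanishes on all light sets $u$. We list these conditions.

The empty set gives $\alpha_\emptyset=0$. In the path of $w$, block $i$ gives \eqref{eq:a}, and the pair of blocks $i,i+1$ gives \eqref{eq:b}. A nonadjacent light pair gives \eqref{eq:c}, after subtracting the equations of its two members. So we obtain the system of $w$. In the same way we obtain the system of $w'$, whose unknowns we mark with primes.

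A light pair with block $i$ in the first path and block $j$ in the second gives an equation of the form \eqref{eq:c}, in the coefficients $\beta$ that link the two paths. These equations correspond one-to-one with the linking coefficients. By downward induction on $i+j$, they say precisely that all linking coefficients vanish.

The new blocks belong to no light pair, so only their singletons remain. The chain has an odd number of blocks, and each changes the sign of $\alpha$. It determines the coefficients of its own gaps and gives $\alpha'_{s'+1}=-\alpha_{s+1}$. The other new block gives $\alpha_1+\alpha_1'=0$.

By Lemma~\ref{lem:rec}, all coefficients are determined by $\alpha_{s+1}$, subject to the single condition $(m(w)-m(w'))\,\alpha_{s+1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only strictness remains. Let $n=\lfloor2\log_2p\rfloor+1$, so that $2^{n/2}>p$. By Lemma~\ref{lem:many} there are strings with $|w|,|w'|\le9n+5$ such that $m(w)-m(w')$ is nonzero and divisible by $p$. We have
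\[
2|w|+2|w'|+64\le36n+84\le72\log_2p+120\le t .
\]
The light minor from Lemma~\ref{lem:minor} is nonzero over $\QQ$ and zero over $\F_p$. Apply Lemma~\ref{lem:light}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
Let $L_t(p)$ and $P_t(p)$ be the left and right sides of \eqref{eq:main}. Suppose that $T_p(z)$ exists for all $p$ in an infinite set $\mathcal P$ of odd primes.

Modulo $z^{11}$, the matrix $T_p(z)$ is a linear operator on a complex vector space of dimension $K'=11K$, and $L_t(p)$ is a linear function of its $t$th power. So for $p\in\mathcal P$ the infinite Hankel matrix $(L_{i+j-1}(p))_{i,j\ge1}$ has rank at most $K'$.

Each minor of order $K'+1$ of $(P_{i+j-1}(X))$ involves only finitely many $t$. It therefore vanishes at all large $p\in\mathcal P$, and so is the zero polynomial. Hence for $p\in\mathcal P$, the Hankel matrix of the differences $P_t(p)-L_t(p)$ has rank at most $2K'$.

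Choose $p\in\mathcal P$ so large that the differences vanish for $t\le2K'$. By Theorem~\ref{thm:main} there is a first nonzero difference, at some $t_0>2K'$. The leading $t_0\times t_0$ Hankel submatrix is zero above its antidiagonal and nonzero on it. It has rank $t_0$, a contradiction.
\end{proof}

\section{The rank of $p$-adic carries}\label{sec:carry}

Let $\Phi_i(r)$ be the rank over $\F_p$ of the matrix whose $(u,v)$ entry is digit $i$ of the integer $u\cdot v$, for $u,v\in\{0,\ldots,p-1\}^r$. The matrix $M_i$ is obtained from this one by selecting rows and columns, with repetitions allowed. So $\rank M_i\le\Phi_i(r)$.

The first $r$ columns of a random invertible $U$ form a uniformly random $n\times r$ matrix of full rank. With probability tending to $1$, every $u$ occurs among its rows. The same is true for the transpose of $W$, so generically $\rank M_i=\Phi_i(r)$.

We begin with $r=1$, which is classical in substance. It is closely related to Maillet's determinant \citep{CO55}, and the computation below is that of Voronoi's congruence \citep[Chapter 15]{IR90}. Bernoulli numbers also occur in the polynomial for the carry of a product given by \citet{KMNN15}.

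\begin{lemma}\label{lem:one}
The matrix $(\lfloor uv/p\rfloor)_{1\le u,v<p}$ has rank $|J|-1$ over $\F_p$.
\end{lemma}

\begin{proof}
For $1\le j\le p-2$, the formula for sums of powers gives $\sum_{u=1}^{p-1}u^j\equiv pB_j\bmod p^2$, with $B_1=-1/2$. As $u$ runs over $1,\ldots,p-1$, so does $uv-p\lfloor uv/p\rfloor$. Summing $j$th powers modulo $p^2$ yields
\[
\sum_{u=1}^{p-1}u^{j-1}\lfloor uv/p\rfloor\equiv\frac{B_j}{j}\,\bigl(v-v^{p-j}\bigr)\pmod p .
\]
So the row space contains the $|J|-1$ independent functions $v-v^{p-j}$, for $0\ne j\in J$.

Conversely, write a row as a combination of $v,v^2,\ldots,v^{p-1}$. If $1\le j\le p-2$ and $j\notin J$, the congruence and the symmetry of the matrix show that the row is orthogonal to $v^{j-1}$. So its coefficient of $v^{p-j}$ is zero. The row also vanishes at $v=1$. Hence it lies in the span of the functions just found.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
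Let $N=p^i$, and write $[X^N]$ for the coefficient of $X^N$. By Lucas' theorem, digit $i$ of $u\cdot v$ is congruent modulo $p$ to
\[
\binom{u\cdot v}{N}=\sum_{I\subseteq\{1,\ldots,r\}}[X^N]\prod_{a\in I}\bigl((1+X)^{u_av_a}-1\bigr).
\]
The space of functions of $u$ is the direct sum of the spaces $F_I$, where $F_I$ consists of the functions that depend only on the $u_a$ with $a\in I$ and vanish when one of these is $0$. The term indexed by $I$ lies in $F_I\otimes F_I$. If $c_s$ denotes its rank when $|I|=s$, then
\[
\Phi_i(r)=\sum_{s=1}^Nc_s\binom rs .
\]

Suppose $s\ge N-p+2$. Every factor is divisible by $X$, so each matters only modulo $X^p$. Modulo $p$ and $X^p$,
\[
(1+X)^{d}\equiv\sum_{l=0}^{p-1}\frac{d^{\,l}Y^l}{l!},\qquad\text{where}\quad Y=\sum_{l=1}^{p-1}\frac{(-1)^{l-1}X^l}{l}.
\]
In multi-index notation, the term indexed by $I$ is therefore
\[
\sum_{\alpha\in\{1,\ldots,p-1\}^I}\frac{u^\alpha v^\alpha}{\alpha!}\,[X^N]Y^{|\alpha|}.
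\]
The functions $u^\alpha$ are independent, so $c_s$ is the number of nonzero coefficients here. Only $|\alpha|=N-j$ with $0\le j\le N-s\le p-2$ can contribute. Since $(Y/X)^N\equiv1\bmod X^p$ over $\F_p$, we have $[X^N]Y^{N-j}=[X^j](X/Y)^j$. This is the reduction of the rational number
\[
[X^j]\Bigl(\frac X{\log(1+X)}\Bigr)^j
=\operatorname*{Res}_{y=0}\frac{e^y\,dy}{(e^y-1)\,y^j}=\frac{(-1)^jB_j}{j!},
\]
where we substituted $X=e^y-1$. Every composition of $N-j$ into $s$ positive parts has all parts at most $p-1$. Hence
\[
c_s=\sum_{j\in J}\binom{N-j-1}{s-1}\qquad(N-p+2\le s\le N).
\]

In particular $c_N=1$, so $\Phi_i$ has degree $N$. The identity $\sum_s\binom rs\binom{d-1}{s-1}=\binom{r+d-1}{d}$ now gives the stated estimate for $\Phi_i$. When $i=1$, only $s=1$ is missing. There the displayed expression would give $|J|$, whereas $c_1=|J|-1$ by Lemma~\ref{lem:one}. This gives the formula for $\Phi_1$.

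Finally, $B_j=0$ for odd $j\ge3$, so $J\subseteq\{0,1\}\cup\{2,4,\ldots,p-3\}$. By Kummer's criterion, equality holds exactly when $p$ is regular. For this largest set, the formula for $\Phi_1(r)$ is the right side of \eqref{eq:conj}. Each missing $j$ lowers it by $\binom{r+p-j-1}{p-j}$, which is positive for $r\ge1$.
\end{proof}

The least irregular prime is $37$, and the only missing index for it is $j=32$. The generic rank there falls short of \eqref{eq:conj} by $\binom{r+4}{5}$. There are infinitely many irregular primes \citep[Chapter 15]{IR90}, so the conjectured equality fails infinitely often, although no experiment with $p<37$ could show this.

\section{Conclusion}\label{sec:end}

For odd $p$, the $p$-rank of the symplectic quadrangle has a uniform formula, but its Smith form over $\ZZ/p^{11}\ZZ$ departs from the formula for large primes whenever $t\ge72\log_2p+120$. No transfer matrix of bounded size describes it. For carries, the conjectured bound on the first digit is correct, and is attained exactly at the regular primes. We do not know the least exponent that can replace $11$, nor whether the largest exceptional prime grows faster than exponentially in $t$. The lower-order terms of $\Phi_i$ for $i\ge2$ also remain undetermined.

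\begin{thebibliography}{99}
\small

\bibitem[Bardoe and Sin(2000)]{BS00}
M.~Bardoe and P.~Sin. The permutation modules for $\mathrm{GL}(n+1,\F_q)$ acting on $\mathbb P^n(\F_q)$ and $\F_q^{n+1}$. \emph{J. London Math. Soc.}, 61:58--80, 2000.

\bibitem[Brouwer et~al.(2012)]{BDS12}
A.~E. Brouwer, J.~E. Ducey, and P.~Sin. The elementary divisors of the incidence matrix of skew lines in $\mathrm{PG}(3,q)$. \emph{Proc. Amer. Math. Soc.}, 140:2561--2573, 2012.

\bibitem[Carlitz and Olson(1955)]{CO55}
L.~Carlitz and F.~R. Olson. Maillet's determinant. \emph{Proc. Amer. Math. Soc.}, 6:265--269, 1955.

\bibitem[Chandler et~al.(2006)]{CSX06}
D.~B. Chandler, P.~Sin, and Q.~Xiang. The invariant factors of the incidence matrices of points and subspaces in $\mathrm{PG}(n,q)$ and $\mathrm{AG}(n,q)$. \emph{Trans. Amer. Math. Soc.}, 358:4935--4957, 2006.

\bibitem[Chandler et~al.(2007)]{CSX07}
D.~B. Chandler, P.~Sin, and Q.~Xiang. The permutation action of finite symplectic groups of odd characteristic on their standard modules. \emph{J. Algebra}, 318:871--892, 2007.

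\bibitem[Dwork(1962)]{Dwo62}
B.~Dwork. On the zeta function of a hypersurface. \emph{Publ. Math. IH\'ES}, 12:5--68, 1962.

\bibitem[Elsheikh et~al.(2012)]{EGNS12}
M.~Elsheikh, M.~Giesbrecht, A.~Novocin, and B.~D. Saunders. Fast computation of Smith forms of sparse matrices over local rings. In \emph{Proc. ISSAC '12}, pages 146--153, 2012.

\bibitem[Elsheikh et~al.(2014)]{ENG14}
M.~Elsheikh, A.~Novocin, and M.~Giesbrecht. Ranks of quotients, remainders and $p$-adic digits of matrices. arXiv:1401.6667, 2014.

\bibitem[Giesbrecht(2026)]{Gie26}
M.~Giesbrecht. Computing Smith forms modulo $p^2$ of sparse matrices faster than matrix multiplication. arXiv:2607.05800, 2026.

\bibitem[Hamada(1968)]{Ham68}
N.~Hamada. The rank of the incidence matrix of points and $d$-flats in finite geometries. \emph{J. Sci. Hiroshima Univ. Ser. A-I}, 32:381--396, 1968.

\bibitem[Ireland and Rosen(1990)]{IR90}
K.~Ireland and M.~Rosen. \emph{A Classical Introduction to Modern Number Theory}. Springer, second edition, 1990.

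\bibitem[Kaji et~al.(2015)]{KMNN15}
S.~Kaji, T.~Maeno, K.~Nuida, and Y.~Numata. Polynomial expressions of carries in $p$-ary arithmetics. arXiv:1506.02742, 2015.

\bibitem[Lataille(2003)]{Lat03}
J.~M. Lataille. The elementary divisors of incidence matrices between certain subspaces of a finite symplectic space. \emph{J. Algebra}, 268:444--462, 2003.

\bibitem[Sastry and Sin(1998)]{SS98}
N.~S.~N. Sastry and P.~Sin. The code of a regular generalized quadrangle of even order. \emph{Proc. Sympos. Pure Math.}, 63:485--496, 1998.

\bibitem[Sin(2013)]{Sin13}
P.~Sin. Smith normal forms of incidence matrices. \emph{Sci. China Math.}, 56:1359--1371, 2013.

\bibitem[Williamson(2017)]{Wil17}
G.~Williamson. Schubert calculus and torsion explosion. With a joint appendix with A.~Kontorovich and P.~J. McNamara. \emph{J. Amer. Math. Soc.}, 30:1023--1046, 2017.

\end{thebibliography}
\end{document}
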